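\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\ts}{\theta^\star}
\newcommand{\T}{\mathsf T}

\title{Optimal Piecewise Linear Regression in High Dimensions via the Overlap Graph of Two Max-Affine Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a difference of max-affine (DoMA) functions can be recovered from a nearby initial estimate. Kanj and Lee stated a local guarantee for Adaptive Block Gradient Descent (ABGD) that requires many affine pieces and small overlaps between the cells of the two max-affine functions. We remove both restrictions. The decisive quantity is the minimum cut $\chi$ of the bipartite graph weighted by these overlaps. Whenever $\chi>0$, ABGD with a damped step converges linearly under the same sub-Gaussian model. With $k$ pieces in total, its squared prediction error has leading term $\sigma_z^2(k-1)(d+1)/n$, which matches a local minimax lower bound including the constant. Exact local recovery takes $\Theta(d/\chi)$ noiseless samples when $d\ge\log k$. Thus $\chi>0$ is necessary for every method, and the earlier statement is false without it. For well-conditioned, balanced models with Gaussian covariates, the noiseless sample size of ABGD falls from $dk^{16}$ to $dk\,\mathrm{polylog}\,k$. Finally, for Gaussian covariates and generic parameters, we prove that a spectral initialization succeeds with a sample size linear in $d$ and polynomial in $k$ and the conditioning of the model.
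\end{abstract}

\section{Introduction}

Piecewise linear (PL) regression offers a nonlinear fit whose individual pieces can still be read as linear models. Every continuous PL function is a difference of two max-affine functions. Bounding the number of affine pieces therefore gives a flexible parametric family, with a number of parameters that is linear in the dimension $d$.

The main theorem of \citet[Theorem 4.4]{KL26} concerns a gradient method for this family, called ABGD. It asserts local linear convergence under two restrictions. The number of pieces must be large, and the cells $\mathcal C_j$ and $\mathcal C_l$ of the two max-affine functions, of orders $k_1$ and $k_2$, must satisfy
\begin{equation}\label{eq:old}
\PP(\mathcal C_j\cap\mathcal C_l)\le k_1^{-r}\,\PP(\mathcal C_j)\wedge k_2^{-r}\,\PP(\mathcal C_l)\quad\text{for all }j,l,
\end{equation}
with $r>1/2$. The authors leave open the unrestricted case $r=0$, and they conjecture that $\mathcal O(d\,\mathrm{poly}\,k)$ samples suffice for initialization. We settle the first question, and we settle the second for generic parameters. Table~\ref{tab} compares the guarantees.

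\begin{table}[t]
\centering
\caption{Guarantees for DoMA regression. Sample sizes and Euclidean basin radii are evaluated for Gaussian covariates, $k_1=k_2$, orthonormal slopes and zero intercepts. The first row reports the result as stated; see Proposition~\ref{prop:counter}. Errors are leading terms, and $p=(k-1)(d+1)$.}\label{tab}
\resizebox{\textwidth}{!}{
\begin{tabular}{llccc}
\toprule
&\textbf{Condition on the cells}&\textbf{Noiseless samples}&\textbf{Basin radius}&\textbf{Squared prediction error}\\
\midrule
\citet{KL26}&\eqref{eq:old} with $r>1/2$, large $k$&$\mathcal O(dk^{16})$&$\tilde\Omega(k^{-11/4})$&$C\sigma_z^2kd\log(n/d)/n$\\
\textbf{This paper}&$\chi>0$&$\tilde{\mathcal O}(dk)$&$\tilde\Omega(1)$&$(1+\epsilon)\sigma_z^2p/n$\\
Lower bounds (this paper)&$\chi>0$ is necessary&$\Omega(dk)$&&$(1-\epsilon)\sigma_z^2p/n$\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Connection to Rigidity Theory}
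A sample in $\mathcal C_j\cap\mathcal C_l$ measures one linear functional of the difference between the $j$th and $l$th parameter vectors. It can be pictured as a bar joining two bodies, each with $d+1$ degrees of freedom. \citet{Tay84} and \citet{Whi88} showed that a generic system of this kind is rigid exactly when its multigraph contains $d+1$ edge-disjoint spanning trees. This suggests that DoMA regression depends on how well the overlaps \emph{connect} the cells, and not on how small they are. Our results make this precise.

\subsection{Relevant Work}
For a single max-affine function, \citet{GPGR19} analyzed alternating minimization and introduced the combination of a spectral step with a low-dimensional search, which we also use. \citet{KimLee24} analyzed gradient descent, and \citet{KKL24} introduced the adaptive step sizes. In that setting, the parameter blocks decouple once the cells are known. For DoMA functions they remain coupled.

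Differences of convex functions were fitted nonparametrically by \citet{Sia20} and with tropical methods by \citet{DR23}. The non-uniqueness of such decompositions is studied by \citet{BGH24}. For Gaussian covariates, \citet{CKM20} learn bias-free ReLU networks with an exponential dependence on the network size. \citet{DLB25} recover the relevant subspace of any fixed PL function from $\mathcal O(d)$ samples, with an unspecified dependence on the function. To our knowledge, \citet{KL26} is the only earlier local convergence analysis for DoMA regression.

\subsection{Contributions}
Theorem~\ref{thm:main} proves local linear convergence for all model orders and all overlap patterns with $\chi>0$, a condition that holds generically. Its error bound has no logarithmic factor, and Lemma~\ref{lem:minimax} gives a lower bound with the same leading constant. Corollary~\ref{cor:gauss} shows that the noiseless sample size is also nearly optimal for well-conditioned Gaussian models. Theorem~\ref{thm:init} removes the need for an initial estimate when the covariates are Gaussian and the parameters are generic. Theorem~\ref{thm:exact} identifies $d/\chi$ as the threshold for exact local recovery. Proposition~\ref{prop:counter} shows that \eqref{eq:old} with $r<1$ cannot replace the condition $\chi>0$.

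\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, and $\vee,\wedge$ for maximum and minimum. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{L^2}$ refers to the law of the covariates, and $\PP_n$ is the empirical average. The positive constants $c,C$ may change from line to line. They depend only on the parameters $\eta,\gamma,\zeta$ of Assumptions~\ref{as:subg} and \ref{as:anti}. The symbols $\tilde{\mathcal O},\tilde\Omega$ hide powers of $L_0:=\log(e/\pmin)$, with $\pmin$ defined below. They hide no dependence on $d$ or $n$.

\section{Problem statement}

Let $V$ be the disjoint union of two groups of indices, $[k_1]$ and $[k_2]$, and put $k=k_1+k_2$. The letters $j$, $l$ and $v$ range over the first group, the second group and $V$, respectively. A parameter $\theta=(\theta_v)_{v\in V}$ has blocks $\theta_j=\beta_j$ and $\theta_l=\alpha_l$ in $\R^{d+1}$. With $\xi=[x;1]$, it defines
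\[
f_\theta(x)=\max_j\ip{\xi}{\beta_j}-\max_l\ip{\xi}{\alpha_l}.
\]
Fix a ground truth $\ts$, and abbreviate the subscript $\ts$ to $\star$. We observe $n$ independent copies $(x_i,y_i)$ of $(x,y)$, where
\[
y=f_\star(x)+z,\qquad \E e^{tz}\le e^{\sigma_z^2t^2/2}\quad\text{for all }t\in\R,
\]
and $z$ is independent of $x$. The loss is $\ell(\theta)=\frac1{2n}\sum_i(y_i-f_\theta(x_i))^2$.

The \emph{labels} $j_\theta(x)$ and $l_\theta(x)$ are the two maximizing indices, with ties broken by any fixed order. Define the feature vector $\phi_\theta(x)$ by
\[
\ip{\phi_\theta(x)}{u}=\ip{\xi}{u_{j_\theta(x)}-u_{l_\theta(x)}},
\]
so that $f_\theta=\ip{\phi_\theta}{\theta}$. Let $\mathcal C_v$ be the set of $x$ that have $v$ as a true label, and put
\[
\pi_v=\PP(x\in\mathcal C_v),\qquad \pi_{jl}=\PP(x\in\mathcal C_j\cap\mathcal C_l),\qquad\pmin=\min_v\pi_v\le 2/k.
\]
The \emph{slope} $b_v\in\R^d$ consists of the first $d$ entries of $\ts_v$. As in \citet{KL26}, we assume that $\pmin>0$ and that any two slopes in the same group are at least $\kappa>0$ apart.

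A \emph{shift} is a parameter whose blocks are all equal. Adding a shift does not change $f_\theta$, so the model has $p=(k-1)(d+1)$ free parameters. We measure parameter errors by
\[
\|u\|_\pi^2=\sum_v\pi_v\|u_v\|^2,\qquad |u|_\pi=\min_{\text{shifts }s}\|u-s\|_\pi,\qquad \|u\|_G^2=\E\ip{\phi_\star(x)}{u}^2.
\]

\section{Adaptive Block Gradient Descent Algorithm}

Let $\mathcal I_v(\theta)$ be the set of samples that have $v$ as a label under $\theta$. Let $\nabla_v\ell$ be the $v$th block of the generalized gradient
\[
\nabla\ell(\theta)=\frac1n\sum_{i=1}^n\big(f_\theta(x_i)-y_i\big)\phi_\theta(x_i).
\]

\begin{algo}[Damped ABGD]\label{alg:abgd}
Given $\theta^0=(\beta^0,\alpha^0)$ and $\mu>0$, repeat for $t=0,1,\dots$
\begin{align*}
\beta_j^{t+1}&=\beta_j^t-\frac{\mu n}{|\mathcal I_j(\theta^t)|}\nabla_j\ell(\beta^t,\alpha^t)&&\text{for all }j,\\
\alpha_l^{t+1}&=\alpha_l^t-\frac{\mu n}{|\mathcal I_l(\theta^t)|}\nabla_l\ell(\beta^{t+1},\alpha^t)&&\text{for all }l.
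\end{align*}
A block with no samples is left unchanged.
\end{algo}

One iteration costs $\mathcal O(ndk)$ operations. The choice $\mu=1$ is the algorithm of \citet{KL26}. We take $\mu$ of order $1/L_0$, because the second moment matrix of $\xi$ conditioned on a cell can have norm of order $L_0$. This already happens for the maximum of independent Gaussian coordinates.

\section{Theoretical Analysis of ABGD}

We keep the covariate model of \citet{KL26} throughout.

\begin{assumption}[Sub-Gaussianity]\label{as:subg}
We have $\E x=0$, $\E xx^\T=I_d$, and $\E e^{\ip wx}\le e^{\eta^2\|w\|^2/2}$ for all $w\in\R^d$.
\end{assumption}

\begin{assumption}[Anti-concentration]\label{as:anti}
For all unit vectors $w$, all $b\in\R$ and all $t>0$, we have $\PP[(\ip wx+b)^2\le t]\le(\gamma t)^\zeta$.
\end{assumption}

Three quantities describe the geometry of the ground truth.

\begin{definition}\label{def:geo}
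The \emph{overlap graph} is the bipartite graph on $V$ with edge weights $\pi_{jl}$. Its minimum cut and the \emph{gap} of the model are
\[
\chi=\min_{\emptyset\ne U\subsetneq V}\PP\big(\text{exactly one of }j_\star(x),l_\star(x)\text{ lies in }U\big),\qquad
\lambda=1\wedge\inf_{|u|_\pi\neq0}\frac{\|u\|_G^2}{|u|_\pi^2}.
\]
Let $A_\tau(x)$ be the set of $v$ for which $\ip\xi{\ts_v}$ is within $\tau$ of the maximum over the group of $v$. The \emph{margin function} is
\[
\omega(\tau)=\max_v\ \pi_v^{-1}\,\PP\big(v\in A_\tau(x),\ |A_\tau(x)|\ge3\big).
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $k_1,k_2\ge1$ be arbitrary, and suppose that Assumptions~\ref{as:subg}--\ref{as:anti} hold and $\chi>0$. Fix $\epsilon,\delta\in(0,1/2]$ and put
\[
L=\log\frac e{\epsilon\lambda\pmin},\qquad
\Delta_n=\sigma_z\frac{\sqrt p+\sqrt{2\log(1/\delta)}}{\sqrt n},\qquad
\rho=\frac{c\,\tau\sqrt{\lambda\pmin}}{L},
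\]
where $\tau>0$ is any number with $\omega(\tau)\le c\epsilon^2\lambda/L^2$. Suppose that $0<\mu\le c/L_0$ and
\begin{equation}\label{eq:n}
n\ge\frac{CL^3\,(d+\log(k/\delta))}{\epsilon^4\lambda\pmin},\qquad \Delta_n\le\rho.
\end{equation}
Then, with probability at least $1-5\delta$, for every $\theta^0$ with $|\theta^0-\ts|_\pi\le\rho$ and every $t\ge0$, the iterates of Algorithm~\ref{alg:abgd} satisfy
\begin{equation}\label{eq:main}
\|\theta^t-\ts\|_G\ \vee\ \|f_{\theta^t}-f_\star\|_{L^2}\ \le\ C\sqrt{L_0}\,\rho\,e^{-\mu\lambda t/16}+(1+\epsilon)\Delta_n.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The next lemma, proved in Appendix~\ref{app:geo}, shows that $1/\lambda$ and $\kappa/\rho$ can always be bounded by polynomials in $k/(\epsilon\chi)$. Here we use $\chi\le\pmin$.

\begin{lemma}\label{lem:geo}
(a) We have $\lambda>0$ if and only if $\chi>0$. In that case
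\[
\frac{c\,(\chi/k^2)^{1+1/\zeta}}{k\log(ek/\chi)}\le\lambda\le\frac{2\chi}{\pmin},\qquad
\omega(\tau)\le\frac{k^2}{\pmin}\Big(\frac{\gamma\tau^2}{\kappa^2}\Big)^{\zeta}.
\]
(b) Suppose that $x$ has a density that is positive on an open convex set and zero elsewhere. If no hyperplane $\{\ip\xi{\beta_j^\star-\beta_{j'}^\star}=0\}$ equals a hyperplane $\{\ip\xi{\alpha_l^\star-\alpha_{l'}^\star}=0\}$, then $\chi>0$.
\end{lemma}

Four comments help to interpret Theorem~\ref{thm:main}.
\begin{enumerate}
\item Neither \eqref{eq:old} nor a lower bound on $k$ is assumed. The remaining condition $\chi>0$ is generic by Lemma~\ref{lem:geo}(b), and it is necessary by Theorem~\ref{thm:exact}(b).
\item When $\log(1/\delta)$ is small compared with $p$, the limiting squared error is $(1+\mathcal O(\epsilon))\sigma_z^2p/n$. This is the error of least squares with all labels known. Lemma~\ref{lem:minimax} gives the same leading term as a lower bound on the expected error of any estimator.
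\item Modulo shifts, the squared Euclidean error is at most $\|\theta^t-\ts\|_G^2/(\lambda\pmin)$. Some loss in this conversion is unavoidable, since the Euclidean risk is at least of order $\sigma_z^2k^2d/n$ by Lemma~\ref{lem:minimax}.
\item The ground truth is fixed before sampling, whereas the statement of \citet{KL26} is uniform over a class of ground truths. Our guarantee is uniform over initial estimates, which may therefore depend on the data.
\end{enumerate}

The worst-case bounds in Lemma~\ref{lem:geo} improve considerably for well-conditioned Gaussian models. The following corollary is proved in Appendix~\ref{app:gauss}.

\begin{corollary}\label{cor:gauss}
Let $x\sim\mathrm{Normal}(0,I_d)$ and $d\ge k$, and let all singular values of the $d\times k$ matrix $[b_v]_{v\in V}$ lie in $[\kappa,\Gamma\kappa]$. Then
\[
\lambda\ge\frac{c}{\Gamma^4\log^2(e\Gamma/\pmin)},\qquad
\omega(\tau)\le\frac{C\tau\sqrt{L_0}}\kappa\quad\text{for }\tau\le\frac{\kappa}{\sqrt{L_0}}.
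\]
Hence, for fixed $\Gamma$ and $\epsilon$ and for $\delta=e^{-d}$, Theorem~\ref{thm:main} applies with
\[
\rho=\tilde\Omega(\kappa\sqrt{\pmin}),\qquad \mu\lambda=\tilde\Omega(1),\qquad
n=\tilde{\mathcal O}\Big(\frac d{\pmin}\Big(1+\frac{k\sigma_z^2}{\kappa^2}\Big)\Big).
\]
\end{corollary}

Suppose in addition that all $\pi_v$ are of order $1/k$. The basin then has Euclidean radius $\kappa/\mathrm{polylog}\,k$, and $dk\,\mathrm{polylog}\,k$ noiseless samples suffice. The requirement $dk^4\pmin^{-4(1+1/\zeta)}$ of \citet{KL26} evaluates to $dk^{16}$ at the Gaussian value $\zeta=1/2$; their discussion quotes $dk^8$.

\section{Initializing ABGD}

In this section $x\sim\mathrm{Normal}(0,I_d)$. Let $U_1$ and $U_2$ be the spans of the differences $b_j-b_{j'}$ and $b_l-b_{l'}$, respectively, and put
\[
\vartheta=1-\max\{\ip{w_1}{w_2}:\ w_1\in U_1,\ w_2\in U_2,\ \|w_1\|\vee\|w_2\|\le1\}.
\]
We have $\vartheta>0$ exactly when $U_1\cap U_2=\{0\}$. This holds for almost every parameter when $d\ge k-2$. Let $B\ge\kappa\vee\max_v\|\ts_v\|$, and set
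\[
Q=\frac{k(B+\sigma_z)}{\epsilon\kappa\vartheta\pmin},\qquad \iota=Q^{-C_0},
\]
where $C_0$ is a sufficiently large absolute constant.

We use the moments $m=\E[yx]$ and $M=\E[y(xx^\T-I_d)]$, following \citet{GPGR19} and \citet{KL26}. Since $M$ is indefinite for DoMA functions, we treat the two moments separately.

\begin{algo}[Initialization]\label{alg:init}
The inputs are the data, $k_1$, $k_2$, $\kappa$, $\vartheta$, $B$ and $\iota$.
\begin{enumerate}
\item On the first half of the data, clip the responses to $[-\kappa/\iota,\kappa/\iota]$ and form the empirical moments $\hat m$ and $\hat M$. Let $\hat U$ be spanned by $\hat m$ and the $k\wedge d$ eigenvectors of $\hat M$ with the largest absolute eigenvalues.
\item Take an $\iota\kappa$-net of the ball of radius $2B$ in $\hat U\times\R$, with at most $(CB/\iota\kappa)^{k+2}$ points. A parameter with all blocks in this net is \emph{admissible} if every $d\times2$ matrix formed by one slope difference from each group has second singular value at least $\kappa\sqrt\vartheta/2$.
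\item Return the admissible parameter $\theta^0$ with the smallest squared loss on the second half of the data.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:init}
Let $x\sim\mathrm{Normal}(0,I_d)$, $\vartheta>0$ and $\epsilon,\delta\in(0,1/2]$, and suppose that $n\ge Q^C(d+\log(1/\delta))$. Then, with probability at least $1-6\delta$, Algorithm~\ref{alg:init} followed by Algorithm~\ref{alg:abgd} with $0<\mu\le c/L_0$ satisfies \eqref{eq:main}, with some $\rho\le\kappa$ and up to relabeling within each group.
\end{theorem}

The proof is in Appendix~\ref{app:init}. Its main step shows that a small prediction error identifies the two convex parts separately, with only a polynomial loss. The theorem establishes the sample size conjectured by \citet{KL26}, for this variant of their procedure and for $\vartheta>0$. The initialization costs $\mathcal O(nd^2)+nQ^{\mathcal O(k^2)}$ operations.

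\section{Graph-Theoretic Consequences}

The minimum cut determines the noiseless sample complexity for every covariate distribution in our class. Say that $\theta$ \emph{labels $x$ with margin $\tau$} if, in each group, the largest affine function exceeds all others at $x$ by more than $\tau$.

\begin{theorem}\label{thm:exact}
Suppose that Assumptions~\ref{as:subg}--\ref{as:anti} hold and $\sigma_z=0$.

(a) Let $\chi>0$, $\delta\in(0,1/2]$, $n\ge C(d+\log(k/\delta))/\chi$ and $\tau_0=c\kappa(\chi/k^2)^{1/(2\zeta)}$. Let $\theta^0$ be independent of the data, with $\max_v\|\theta_v^0-\ts_v\|\le c\tau_0/\sqrt{\log(nk/\delta)}$. Consider the linear equations $y_i=\ip{\phi_{\theta^0}(x_i)}\theta$ for the samples that $\theta^0$ labels with margin $\tau_0$. With probability at least $1-\delta$, their solutions are exactly the shifted copies of $\ts$.

(b) Let $n\chi\le(d+1)/2$. With probability at least $1/2$, every neighborhood of $\ts$ contains a parameter that fits all the data and is not a shifted copy of $\ts$.
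\end{theorem}

Part (b) applies to every $n$ when $\chi=0$. This case does occur under \eqref{eq:old}.

\begin{proposition}\label{prop:counter}
Fix $r<1$, an integer $m\ge(2m)^r$, a dimension $d\ge2m+1$ and any $n$. Let $x\sim\mathrm{Normal}(0,I_d)$ and $\sigma_z=0$. There are two arbitrarily close parameters with $k_1=k_2=2m$, $\kappa=\sqrt2$ and $\pmin\ge1/(4m)$, both satisfying \eqref{eq:old}, that define different functions but produce the same $n$ responses with probability at least $0.99$.
\end{proposition}

Both results are proved in Appendix~\ref{app:exact}. For $\sigma_z=0$, the main theorem of \citet{KL26} and its corollary assert exact recovery of both functions from a common starting point. Proposition~\ref{prop:counter} shows that no estimator can achieve this. Those statements therefore need an additional hypothesis, even when they are read modulo shifts.

\section{Conclusion}

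Exact local recovery of a DoMA model is possible precisely when its overlap graph is connected. In that case damped ABGD converges linearly and attains the optimal leading error term, for any number of pieces. For Gaussian covariates and generic parameters, the guarantee is global. Three questions remain. We do not know whether ABGD itself reaches the threshold $d/\chi$ for every covariate distribution in the class. Our initialization does not cover non-Gaussian covariates or $\vartheta=0$. Finally, its search time is exponential in a polynomial of $k$.

\appendix
\section{Technical Appendices}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We view ABGD as an inexact gradient method for the quadratic loss with known labels. This keeps the coupling between the two groups inside the main term, so it does not have to be small. Put
\[
D=d+1+\log\frac k\delta,\qquad h=\frac{c_0\epsilon^2\lambda}{L^2},\qquad L_h=\log\frac e{h\pmin},\qquad R=c_1\tau\sqrt{\frac{\pmin}{L_h}},
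\]
where $c_1$ is chosen in Lemma~\ref{lem:labels}. Since $L_h\le4L+\log(1/c_0)$, a small $c_0$ makes $hL_h^2/(\epsilon^2\lambda)$ smaller than any prescribed constant. We fix $c_0$ first and the constants of the theorem afterwards. Then $\omega(\tau)\le h\le1/12$, and $nh\pmin$ exceeds a large multiple of $D$.

Let $\hat G=\PP_n\phi_\star\phi_\star^\T$ and $\|u\|_n^2=u^\T\hat Gu$. Let $\|g\|_*=(\sum_v\|g_v\|^2/\pi_v)^{1/2}$ be the dual norm of $\|\cdot\|_\pi$. Let $\mathcal M_v(\theta)$ be the set of $x$ such that $(j_\theta,l_\theta)\ne(j_\star,l_\star)$ and $v$ is one of these four labels. Define
\[
S_\theta(w)=\sum_v\mathbf 1\{x\in\mathcal M_v(\theta)\}\,|\ip\xi{w_v}|,\qquad
N(\theta)=\frac1n\sum_iz_i\big(\phi_\theta(x_i)-\phi_\star(x_i)\big).
\]
By the four lemmas of Appendix~\ref{app:lemmas}, the following statements hold with probability at least $1-4\delta$, for all $w$ and all $\theta$ with $|\theta-\ts|_\pi\le R$. Here $\Lambda=CL_0\ge1$.
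\begin{gather}
\|w\|_G\le(1+\epsilon/4)\|w\|_n,\qquad \tfrac\lambda2|w|_\pi^2\le\|w\|_n^2\le\Lambda|w|_\pi^2,\label{eq:F1}\\
\pi_v/2\le|\mathcal I_v(\theta)|/n\le2\pi_v\quad\text{for all }v,\label{eq:F2}\\
\PP_nS_\theta(w)^2\vee\E S_\theta(w)^2\le ChL_h\|w\|_\pi^2,\label{eq:F3}\\
\|N(\theta)\|_*\le CL_h\sqrt h\,\Delta_n.\label{eq:F4}
\end{gather}
This event does not depend on the order used to break ties. The constants of the theorem are chosen so that $\mu\Lambda\le1/100$ and $9\sqrt{\Lambda/\lambda}\,\rho\le R$.

\paragraph{The estimator with known labels.}
Let $\bar\theta$ minimize $\sum_i(y_i-\ip{\phi_\star(x_i)}\theta)^2$. Then $\sqrt n\|\bar\theta-\ts\|_n$ is the norm of a projection of the noise vector onto a subspace of dimension at most $p$. By \citet{HKZ12}, the square of such a norm exceeds $\sigma_z^2(p+2\sqrt{pt}+2t)$ with probability at most $e^{-t}$. Outside a further event of probability $\delta$, we thus have $\|\bar\theta-\ts\|_n\le\Delta_n$. Writing $E(\theta)=\|\theta-\bar\theta\|_n$, we obtain from \eqref{eq:F1} that
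\begin{equation}\label{eq:dist}
|\theta-\ts|_\pi\le\sqrt{2/\lambda}\,\big(E(\theta)+\Delta_n\big).
\end{equation}

\paragraph{The gradient error.}
Let $|\theta-\ts|_\pi\le R$, and shift $\theta$ so that $u=\theta-\ts$ satisfies $\|u\|_\pi=|u|_\pi$. Where the labels are correct, $\phi_\theta=\phi_\star$ and $f_\theta-f_\star=\ip{\phi_\star}u$. In general, the change in the first maximum lies between $\ip\xi{u_{j_\star}}$ and $\ip\xi{u_{j_\theta}}$, and similarly for the second. Where the labels are incorrect, we therefore have
\begin{equation}\label{eq:point}
|f_\theta-f_\star|\le S_\theta(u),\qquad |\ip{\phi_\theta}w|\vee|\ip{\phi_\star}w|\le S_\theta(w).
\end{equation}
The normal equations for $\bar\theta$ give
\[
\nabla\ell(\theta)-\hat G(\theta-\bar\theta)=\PP_n\big[(f_\theta-f_\star)\phi_\theta-\ip{\phi_\star}u\phi_\star\big]-N(\theta).
\]
The inner product of the first term with $w$ is at most $2\PP_n[S_\theta(u)S_\theta(w)]$. By \eqref{eq:F3}, \eqref{eq:F4}, \eqref{eq:dist} and the choice of $c_0$,
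\begin{equation}\label{eq:graderr}
\|\nabla\ell(\theta)-\hat G(\theta-\bar\theta)\|_*\le ChL_h|u|_\pi+CL_h\sqrt h\,\Delta_n\le\frac{\epsilon\sqrt\lambda}{260}\big(E(\theta)+\Delta_n\big).
\end{equation}
Similarly, the population bound in \eqref{eq:F3} and the definition of $\lambda$ give, for all $w$,
\begin{equation}\label{eq:lin}
\|f_\theta-f_\star-\ip{\phi_\star}u\|_{L^2}\le\frac\epsilon8\|u\|_G,\qquad
\|\ip{\phi_\theta-\phi_\star}w\|_{L^2}\le\frac\epsilon8\|w\|_G.
\end{equation}
The bounds in \eqref{eq:lin} are deterministic and need no condition on $n$.

\paragraph{One iteration.}
Suppose that the current iterate $\theta$ has $E:=E(\theta)\le2\sqrt\Lambda\rho$. By \eqref{eq:dist}, $|\theta-\ts|_\pi\le R$. Put
\[
g_0=\hat G(\theta-\bar\theta),\qquad a=\|g_0\|_*,\qquad b=\frac{\epsilon\sqrt\lambda}{260}(E+\Delta_n).
\]
Since $g_0$ is orthogonal to all shifts, $E^2\le a|\theta-\bar\theta|_\pi$. Together with \eqref{eq:F1} and Cauchy--Schwarz, this gives
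\begin{equation}\label{eq:PL}
\lambda E^2/2\le a^2\le\Lambda E^2.
\end{equation}

Let $\theta'$ be the point reached after the update of $\beta$. By \eqref{eq:F2} and \eqref{eq:graderr}, $\|\theta'-\theta\|_\pi\le2\mu(a+b)$. Hence $\|\theta'-\theta\|_n\le4\mu\Lambda(E+\Delta_n)$, and
\[
E(\theta')+\Delta_n\le2(E+\Delta_n)\le6\sqrt\Lambda\rho.
\]
Thus $|\theta'-\ts|_\pi\le R$, and the error \eqref{eq:graderr} at $\theta'$ is at most $2b$.

The full update has the form $\theta^+=\theta-\mu P(g_0+r)$, where $P$ multiplies block $v$ by a number in $[1/(2\pi_v),2/\pi_v]$. The remainder $r$ collects the two gradient errors and the $\alpha$-blocks of $\hat G(\theta'-\theta)$. Therefore
\[
\|r\|_*\le3b+2\mu\Lambda(a+b)\le4b+a/50.
\]
Expanding the square, and using $16ab\le a^2/4+256b^2$ and $\mu\Lambda\le1/100$, we get
\[
E(\theta^+)^2\le E^2-\mu a^2+4\mu a\|r\|_*+4\mu^2\Lambda(a+\|r\|_*)^2\le E^2-\frac{\mu a^2}2+258\mu b^2.
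\]
By \eqref{eq:PL} and the definition of $b$,
\begin{equation}\label{eq:rec}
E(\theta^+)^2\le\Big(1-\frac{\mu\lambda}8\Big)E^2+\frac{\mu\lambda}8\Big(\frac{\epsilon\Delta_n}4\Big)^2.
\end{equation}
In particular, $E(\theta^+)\le2\sqrt\Lambda\rho$.

\paragraph{Conclusion.}
Initially $E(\theta^0)\le\sqrt\Lambda\rho+\Delta_n\le2\sqrt\Lambda\rho$. By induction, \eqref{eq:rec} holds at every step, so
\[
E(\theta^t)\le2\sqrt\Lambda\rho\,e^{-\mu\lambda t/16}+\epsilon\Delta_n/4.
\]
By \eqref{eq:F1} and \eqref{eq:lin}, the left side of \eqref{eq:main} is at most $(1+\epsilon/4)^2(E(\theta^t)+\Delta_n)$. Since $(1+\epsilon/4)^3\le1+\epsilon$, the theorem follows.\qed

\subsection{Supporting Lemmas for the Proof of Theorem~\ref{thm:main}}\label{app:lemmas}

We keep the hypotheses of the theorem and the notation above. Let $\psi(a)=a\log(e/a)$, which is increasing on $[0,1]$. By Assumption~\ref{as:subg}, there is a constant $K$ such that
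\begin{equation}\label{eq:mgf}
\E\exp(\ip\xi w^2/K)\le e\quad\text{for all unit vectors }w.
\end{equation}
Jensen's inequality, applied conditionally on an event $A$, gives
\begin{equation}\label{eq:event}
\E[\mathbf 1_A\ip\xi w^2]\le K\psi(\PP(A))\|w\|^2.
\end{equation}
The first lemma is the empirical counterpart of \eqref{eq:event}. Bounds of this kind appear in \citet{TV19} and \citet{KL26}.

\begin{lemma}\label{lem:sparse}
With probability at least $1-\delta$, we have $\|\frac1n\sum_{i\in I}\xi_i\xi_i^\T\|\le C\psi(a)$ for all $a\in[D/n,1]$ and all $I\subset[n]$ with $|I|\le\lceil an\rceil$.
\end{lemma}

\begin{proof}
For $|I|=m$ and a unit vector $w$, \eqref{eq:mgf} gives $\PP[\sum_{i\in I}\ip{\xi_i}w^2>K(m+t)]\le e^{-t}$. Choose $t=m\log(en/m)+4m$. Take a union bound over a $1/4$-net of the sphere with at most $9^{d+1}$ points, over at most $(en/m)^m$ sets $I$, and over $m\ge D$. The total probability is at most $\sum_{m\ge D}9^{d+1}e^{-4m}\le\delta$. Now use $m=\lceil an\rceil\le2an$.
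\end{proof}

\begin{lemma}\label{lem:labels}
If $c_1$ is small enough, then on the event of Lemma~\ref{lem:sparse}, outside a further event of probability $\delta$, the bounds \eqref{eq:F2}, \eqref{eq:F3} and the last inequality in \eqref{eq:F1} hold.
\end{lemma}

\begin{proof}
Let $\mathcal E_v=\{x:v\in A_\tau(x),\,|A_\tau(x)|\ge3\}$, so that $\PP(\mathcal E_v)\le h\pi_v$. By Chernoff's bound, with probability at least $1-\delta$, all $v$ satisfy $\PP_n(\mathcal E_v)\le2h\pi_v$ and $|\PP_n(\mathcal C_v)-\pi_v|\le\pi_v/4$. Lemma~\ref{lem:sparse} then gives
\[
\|w\|_n^2\le2\sum_v\PP_n[\mathbf 1_{\mathcal C_v}\ip\xi{w_v}^2]\le CL_0\|w\|_\pi^2.
\]
Minimizing over shifts proves the last inequality in \eqref{eq:F1}.

Now let $|\theta-\ts|_\pi\le R$. After a shift, $u=\theta-\ts$ satisfies $\|u\|^2\le c_1^2\tau^2/L_h$. Let
\[
\mathcal X=\{x:\max_v|\ip\xi{u_v}|>\tau/2\},\qquad a=h\pmin.
\]
If $\mathcal X$ contained $\lceil an\rceil$ samples, summing $\sum_v\ip{\xi_i}{u_v}^2$ over them would give $a\tau^2/4\le CaL_h\|u\|^2$. This is impossible for small $c_1$, so $\PP_n(\mathcal X)\le a$. The same argument with \eqref{eq:event} gives $\PP(\mathcal X)\le a$.

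For $x\notin\mathcal X$, both labels under $\theta$ belong to $A_\tau(x)$. Hence $\mathcal M_v(\theta)\subset\mathcal E_v\cup\mathcal X$, and this set has measure at most $3h\pi_v$ under both $\PP$ and $\PP_n$. This proves \eqref{eq:F2}. The sum defining $S_\theta(w)$ has at most four nonzero terms, so \eqref{eq:F3} follows from Lemma~\ref{lem:sparse} and \eqref{eq:event}.
\end{proof}

\begin{lemma}\label{lem:noise}
Conditionally on covariates in the events of the two preceding lemmas, \eqref{eq:F4} holds with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $q=\lceil k(d+1)+\log(k/\delta)\rceil$. Then $q\ge D$ and $\sigma_z\sqrt{q/n}\le C\Delta_n$. The vector $N(\theta)$ depends on $\theta$ only through its sequence of label pairs. Let $\mathcal L$ be the set of such sequences for $|\theta-\ts|_\pi\le R$ and all tie-breaking orders.

For a fixed order, the labels of $m$ samples are determined by at most $mk^2$ homogeneous linear inequalities in $\theta$. By Sauer's lemma, $\mathcal L$ has at most $k^q(e+emk^2/q)^q$ restrictions to any $m$ samples. We turn this into a packing bound as in \citet{Dud78}. Suppose that $J\ge2$ sequences differ pairwise in more than $an$ positions. A random set of $m=\lceil2a^{-1}\log J\rceil$ positions distinguishes all of them with positive probability. Hence $J\le k^q(e+emk^2/q)^q$, which implies $\log J\le Cq\log(ek/a)$.

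Put $a_s=2^{-s}h\pmin$, and let $s_0$ be the last index with $a_s\ge D/n$. For $0\le s\le s_0$, let $\mathcal L_s\subset\mathcal L$ be a maximal packing at level $a_s$, and put $\mathcal L_{s_0+1}=\mathcal L$. Since $n/q<2/a_{s_0}$, all these sets satisfy $\log|\mathcal L_s|\le Cq(L_h+s)$.

Link each element of $\mathcal L_{s+1}$ to a nearest element of $\mathcal L_s$. The two sequences differ in at most $a_sn$ positions. By Lemma~\ref{lem:sparse}, their feature vectors $\phi_i,\phi_i'$ satisfy
\[
\frac1n\sum_i\ip{\phi_i-\phi_i'}w^2\le C\psi(a_s)\|w\|^2\le C2^{-s}h(L_h+s)\|w\|_\pi^2.
\]
Also link each element of $\mathcal L_0$ to the true sequence. By \eqref{eq:F3} and \eqref{eq:point}, these links obey the final bound with $s=0$.

Apply the sub-Gaussian tail bound for the noise, with a union bound over all links and over a $1/2$-net of the $\|\cdot\|_\pi$-sphere of size at most $5^q$. With probability at least $1-\delta$, the increment of $N$ along every link of level $s$ has dual norm at most $C\sigma_z2^{-s/2}(L_h+s)\sqrt{hq/n}$. Summing over $s$ proves \eqref{eq:F4}.
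\end{proof}

A direct net argument for the next lemma would lose a factor $k$. We instead apply the PAC-Bayesian margin argument of \citet{LS02} at every scale. PAC-Bayesian bounds for the lower tail of a sample covariance matrix were used by \citet{Oli16}.

\begin{lemma}\label{lem:gram}
With probability at least $1-\delta$, the first two inequalities in \eqref{eq:F1} hold.
\end{lemma}

\begin{proof}
It suffices to prove $\|u\|_n^2\ge1-C\epsilon$ whenever $\|u\|_G=1$, and then to replace $\epsilon$ by a small multiple of itself. After a shift, $\|u\|^2\le H:=1/(\lambda\pmin)$. Let
\[
X=|\ip{\phi_\star}u|,\qquad\Omega=\{\|\xi\|^2\le C_1DL\},\qquad T^2=C_1HL.
\]
We have $X^2\le2\sum_v\ip\xi{u_v}^2$. By \eqref{eq:mgf} and convexity, both $\exp(X^2/2KH)$ and $\exp(\|\xi\|^2/KD)$ have mean at most $e$. Since $H/\epsilon\le e^L$, Cauchy--Schwarz gives, for large $C_1$,
\begin{equation}\label{eq:trunc}
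\E[\mathbf 1_\Omega(X\wedge T)^2]\ge1-\epsilon.
\end{equation}
Let $t_s=\sqrt\epsilon(1+\epsilon)^s$, and let $m\le CL/\epsilon$ be the first index with $t_m\ge T$. Put $F(t)=\PP(\Omega,\,X>t)$, and let $F_n$ be its empirical version.

Fix $s\in[m]$, and let $\mathcal A_w=\Omega\cap\{|\ip{\phi_\star}w|>t_{s+1}\}$. For every fixed $w$,
\[
\E\exp\big(n[(1-e^{-\epsilon})\PP(\mathcal A_w)-\epsilon\PP_n(\mathcal A_w)]\big)\le1.
\]
Integrate over $w\sim\mathrm{Normal}(0,\nu^2I)$, where $\nu^2=c\epsilon^2t_s^2/(DL^2)$. Apply Markov's inequality, followed by the change-of-measure inequality $\E_{P'}Z\le\mathrm{KL}(P'\|P)+\log\E_Pe^Z$. With probability at least $1-\delta/m$, simultaneously for all $u$ with $\|u\|^2\le H$,
\[
\E_{w\sim\mathrm{Normal}(u,\nu^2I)}\big[(1-\epsilon)\PP(\mathcal A_w)-\PP_n(\mathcal A_w)\big]\le\frac{H/(2\nu^2)+\log(m/\delta)}{\epsilon n}.
\]
For fixed $x\in\Omega$, the variable $\ip{\phi_\star}{w-u}$ is Gaussian with variance at most $2C_1DL\nu^2$. Its absolute value therefore exceeds $\epsilon t_s$ with probability at most $\epsilon/T^2$. It follows that
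\begin{equation}\label{eq:level}
F_n(t_s)\ge(1-\epsilon)F(t_{s+2})-\frac{2\epsilon}{T^2}-\frac{CHDL^2}{\epsilon^3t_s^2n}-\frac{\log(m/\delta)}{\epsilon n}.
\end{equation}

Take a union bound over $s$, multiply \eqref{eq:level} by $t_s^2-t_{s-1}^2\le2\epsilon t_s^2$, and sum. The left side is at most $\PP_nX^2$. The three error terms contribute at most $C\epsilon+CHDL^3/(\epsilon^3n)\le C\epsilon$, by \eqref{eq:n}. For the main term, \eqref{eq:trunc} gives
\[
\sum_{s=1}^m(t_s^2-t_{s-1}^2)F(t_{s+2})\ge\frac1{(1+\epsilon)^6}\int_{t_3}^{T}2tF(t)\,dt\ge\frac{1-\epsilon-t_3^2}{(1+\epsilon)^6}\ge1-C\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:geo}}\label{app:geo}

(a) Let $U$ be a minimum cut. Take $u_v=[0;1]$ for $v\in U$ and $u_v=0$ otherwise. Then $\|u\|_G^2=\chi$ and $|u|_\pi^2\ge\pmin/2$, so $\lambda\le2\chi/\pmin$.

For the lower bound, let $A$ be an event of probability $a>0$, and write $w=[w';w_0]$. By \eqref{eq:event}, $w_0^2\le2\E[\ip\xi w^2\mid A]+C\log(e/a)\|w'\|^2$. Hence, for $0<\nu\le1$,
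\begin{equation}\label{eq:intercept}
\E[\ip\xi w^2\mid A]\ge\nu\|w'\|^2\quad\Longrightarrow\quad\E[\ip\xi w^2\mid A]\ge\frac{c\nu\|w\|^2}{\log(e/a)}.
\end{equation}
Assumption~\ref{as:anti} with $t=(a/2)^{1/\zeta}/\gamma$ gives the premise with $\nu=ca^{1/\zeta}$.

Suppose that $\chi>0$. Every cut contains an edge of weight at least $\chi/k^2$, so these edges contain a spanning tree. Summing along its paths gives
\[
|u|_\pi^2\le2\max_{v,v'}\|u_v-u_{v'}\|^2\le2k\sum_{(j,l)\in\text{tree}}\|u_j-u_l\|^2.
\]
Applying \eqref{eq:intercept} with $A=\mathcal C_j\cap\mathcal C_l$ to each tree edge proves the lower bound on $\lambda$.

Finally, $|A_\tau(x)|\ge3$ requires two affine functions of one group to be within $\tau$ of each other at $x$. By Assumption~\ref{as:anti},
\begin{equation}\label{eq:margin}
\PP(|A_\tau(x)|\ge3)\le k^2(\gamma\tau^2/\kappa^2)^\zeta,
\end{equation}
which gives the bound on $\omega$.

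(b) Suppose that a cut $U$ has weight zero. Then $\mathbf 1\{j_\star\in U\}=\mathbf 1\{l_\star\in U\}$ almost everywhere on the open convex set. Remove the intersections of hyperplanes from the two families. They have codimension at least two, so the remaining open set is connected. Near each of its points, at least one of the two labels is constant. The common indicator is therefore almost everywhere constant. Since every $\pi_v$ is positive, $U$ is empty or equal to $V$, a contradiction.\qed

\subsection{Proof of Corollary~\ref{cor:gauss}}\label{app:gauss}

The labels $j_\star$ and $l_\star$ depend only on the projections of $x$ onto $U_1$ and $U_2$. Gebelein's inequality \citep[Chapter 10]{Jan97} states that square-integrable functions of these two projections have correlation at most $1-\vartheta$. Apply it to each coordinate of $Y=u_{j_\star(x)}$ and $Z=u_{l_\star(x)}$. This gives
\begin{equation}\label{eq:geb}
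\sum_{j,l}\pi_{jl}\|u_j-u_l\|^2\ge\|\E Y-\E Z\|^2+\vartheta\big(\E\|Y-\E Y\|^2+\E\|Z-\E Z\|^2\big)\ge\vartheta|u|_\pi^2,
\end{equation}
where the last step uses the shift by $\E Z$. Inequality \eqref{eq:geb} holds for every model with Gaussian covariates.

Let $W=[b_v]_{v\in V}$. Unit vectors in $U_1$ and $U_2$ have the form $Wa$ and $Wa'$, with $a$ and $a'$ of disjoint supports. Their squared distance is at least $\kappa^2(\|a\|^2+\|a'\|^2)\ge2/\Gamma^2$. Hence $\vartheta\ge\Gamma^{-2}$. Choose dual vectors $w_v$ with $\ip{w_v}{b_{v'}}=\mathbf 1\{v=v'\}$ and $\|w_v\|\le1/\kappa$.

\paragraph{The gap.}
Let $A=\mathcal C_j\cap\mathcal C_l$ have positive probability, and let $w\in\R^d$ be a unit vector. Both vectors $2\Gamma\kappa(w_j+w_l)\pm w$ are recession directions of $A$ and have norm at most $5\Gamma$. One of them has inner product with $w$ of absolute value at least one. Let $r$ be its normalization, so that $|\ip rw|\ge1/(5\Gamma)$.

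Condition on $A$ and on the component of $x$ orthogonal to $r$. Then $\ip rx$ is a standard normal variable restricted to a half-line $(t,\infty)$, possibly with $t=-\infty$. Its density is at most $C(1+t_+)$, so its variance is at least $c/(1+t_+^2)$. By \eqref{eq:event}, $\E[t_+^2\mid A]\le\E[\ip rx^2\mid A]\le C\log(e/\pi_{jl})$. The law of total variance and Jensen's inequality now give
\[
\mathrm{Var}(\ip wx\mid A)\ge\frac c{\Gamma^2\log(e/\pi_{jl})}.
\]
By \eqref{eq:intercept},
\[
\|u\|_G^2\ge\frac c{\Gamma^2}\sum_{j,l}\frac{\pi_{jl}\|u_j-u_l\|^2}{\log^2(e/\pi_{jl})}.
\]
Edges with $\pi_{jl}\le\vartheta\pmin/(4k)$ contribute at most $\vartheta|u|_\pi^2/2$ to the left side of \eqref{eq:geb}. Keeping only the other edges proves the bound on $\lambda$.

\paragraph{The margin function.}
For a set $A$ of positive probability, let $F(t)=\PP(x+tw\in A)$. Then $F'(t)=\E[\mathbf 1_A(x+tw)\ip wx]$. By \eqref{eq:event} and Cauchy--Schwarz, $\sqrt{\log(e/F)}$ is $C\|w\|$-Lipschitz. For $\|w\|\le2$ this yields
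\begin{equation}\label{eq:shift}
|\log F(1)-\log F(0)|\le C\|w\|\sqrt{\log(e/F(0))}.
\end{equation}
The probability that $j\in A_\tau(x)$ and $|A_\tau(x)|\ge3$ equals
\[
\PP(x+\tau w_j\in\mathcal C_j)-\sum_l\PP\big(x-\tau(w_j+w_l)\in\mathcal C_j\cap\mathcal C_l\big).
\]
For $\tau\le\kappa/\sqrt{L_0}$, \eqref{eq:shift} bounds this by
\[
\frac{C\tau}\kappa\Big(\pi_j\sqrt{L_0}+\sum_l\pi_{jl}\sqrt{\log(e/\pi_{jl})}\Big).
\]
By Jensen's inequality, the sum is at most $\pi_j\sqrt{\log(ek/\pi_j)}\le C\pi_j\sqrt{L_0}$. The second group is treated in the same way. The remaining claims follow by substituting into Theorem~\ref{thm:main}.\qed

\subsection{Minimax Lower Bound}

\begin{lemma}\label{lem:minimax}
Let $\chi>0$ and $z\sim\mathrm{Normal}(0,\sigma_z^2)$. Let $\epsilon$ and $\rho$ be as in Theorem~\ref{thm:main}, and put $\mathcal B=\{\theta:|\theta-\ts|_\pi\le\rho\}$ and $n_0=40\sigma_z^2p/(\epsilon\lambda\rho^2)$. Then
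\begin{align*}
\inf_{\hat f}\sup_{\theta\in\mathcal B}\E_\theta\|\hat f-f_\theta\|_{L^2}^2&\ge(1-\epsilon)\frac{\sigma_z^2p}n&&\text{if }n\ge n_0,\\
\inf_{\hat\theta}\sup_{\theta\in\mathcal B}\E_\theta\min_{\text{shifts }s}\|\hat\theta-\theta-s\|^2&\ge\frac{\sigma_z^2(k-1)^2(d+1)}{3n}&&\text{if }n\ge kn_0.
\end{align*}
\end{lemma}

\begin{proof}
Take $w_1,\dots,w_p$ orthonormal for $\|\cdot\|_G$, and let $\theta=\ts+\sum_at_aw_a$. Give the $t_a$ independent squared-cosine priors on $|t_a|\le\rho\sqrt{\lambda/p}$. Then $\theta\in\mathcal B$, and each prior has Fisher information $J\le10p/(\lambda\rho^2)$. The function $f_\theta(x)$ is piecewise linear in $t_a$, with derivative $\ip{\phi_\theta}{w_a}$. One observation therefore carries information $I_a=\|\ip{\phi_\theta}{w_a}\|_{L^2}^2/\sigma_z^2$ about $t_a$.

The van Trees inequality \citep{GL95} states that every estimator of a Lipschitz functional $\Psi(t)$ has Bayes squared error at least
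\[
\frac{(\E\,\partial_a\Psi)^2}{n\E I_a+J},
\]
where the expectations are over the prior. Apply it to $\Psi_a=\E_x[f_\theta\ip{\phi_\star}{w_a}]$. By \eqref{eq:lin}, $\partial_a\Psi_a\ge1-\epsilon/8$ and $I_a\le(1+\epsilon/8)^2/\sigma_z^2$. Also $J\le\epsilon n/(4\sigma_z^2)$. Each $\Psi_a$ thus has Bayes error at least $(1-\epsilon)\sigma_z^2/n$. The functions $\ip{\phi_\star}{w_a}$ are orthonormal in $L^2$, so Bessel's inequality gives the first claim.

For the second claim, let the $w_a$ be a Euclidean orthonormal basis of the complement of the shifts. Use the same priors and $\Psi_a=t_a$. Now $\sum_aI_a=\E\|\phi_\theta\|^2/\sigma_z^2=2(d+1)/\sigma_z^2$. By Cauchy--Schwarz, the total Bayes error is at least $p^2/(2n(d+1)/\sigma_z^2+pJ)$. For $n\ge kn_0$ we have $pJ\le n(d+1)/\sigma_z^2$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:init}}\label{app:init}

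Rescale so that $\kappa=1$. In this proof, exponents written as $C$ do not depend on $C_0$. The exponent in the sample size is chosen after $C_0$.

Applying \eqref{eq:geb} to the indicator of a cut gives $\chi\ge\vartheta\pmin/2$. By Lemma~\ref{lem:geo}, Theorem~\ref{thm:main} then applies with some $\rho\in[Q^{-C},1]$. That theorem is uniform over initial estimates and tie-breaking orders. It remains to show that $|\theta^0-\ts|_\pi\le\rho$ after relabeling, with probability at least $1-\delta$.

\paragraph{The subspace.}
The response has sub-Gaussian norm at most $CQ$, so clipping changes it by at most $\iota\|y\|_{L^4}^2\le Q^C\iota$ in mean-square norm. Bernstein's inequality and a net of the sphere give
\[
\|\hat m-m\|+\|\hat M-M\|\le Q^C\iota
\]
with probability at least $1-\delta/2$. By Stein's identity,
\[
m=\sum_j\pi_jb_j-\sum_l\pi_lb_l,\qquad M=H_1-H_2,\qquad H_1=\E[b_{j_\star}x^\T],\qquad H_2=\E[b_{l_\star}x^\T].
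\]
Since $\E x=0$, the ranges of $H_1$ and $H_2$ lie in $U_1$ and $U_2$. In particular, $M$ has rank at most $k$. Let $w$ be a unit vector orthogonal to $\hat U$. Weyl's inequality and the definition of $\vartheta$ give
\begin{equation}\label{eq:small}
|\ip mw|\le Q^C\iota,\qquad\sqrt\vartheta\,\big(\|H_1w\|\vee\|H_2w\|\big)\le\|Mw\|\le Q^C\iota.
\end{equation}

Sort the numbers $\ip w{b_j}$. For a gap of length $g>0$ between consecutive values, let $A$ be the union of the cells $\mathcal C_j$ whose values lie above the gap. Then
\[
w^\T H_1w=\sum_{\text{gaps}}g\,\E[\mathbf 1_A\ip wx].
\]
If $x$ is at distance less than $tg/(2B)$ from $A$, then $x+tw\in A$. With $\Phi$ the standard normal distribution function, the Gaussian isoperimetric inequality gives
\[
\PP(x+tw\in A)\ge\Phi\big(\Phi^{-1}(\PP(A))+tg/(2B)\big).
\]
Differentiate at $t=0$ and use $\PP(A)\in[\pmin,1-\pmin]$. This gives $\E[\mathbf 1_A\ip wx]\ge c\pmin g/B$. By \eqref{eq:small}, every gap is at most $Q^C\sqrt\iota$. The same holds in the second group. The bound on $\ip mw$ then shows that all $k$ numbers $\ip w{b_v}$ agree to within $Q^C\sqrt\iota$.

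\paragraph{The search.}
Subtract one block of $\ts$ from all its blocks. The resulting blocks have norm at most $2B$ and lie within $Q^C\sqrt\iota$ of $\hat U\times\R$. Some parameter from the net therefore approximates each block to this accuracy. It is admissible, since the corresponding singular values for $\ts$ are at least $\sqrt\vartheta$.

There are at most $(CB/\iota)^{k(k+2)}$ candidates, and each squared residual has sub-exponential norm at most $Q^C$. By Bernstein's inequality on the second half of the data, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:fit}
\|f_{\theta^0}-f_\star\|_{L^2}^2\le Q^C\iota.
\end{equation}

\paragraph{From functions to parameters.}
Fix an admissible $\theta^0$ satisfying \eqref{eq:fit}, with labels $j_0,l_0$. Put $s=\iota^{1/5}$ and
\[
D_1(x)=\beta^0_{j_0(x)}-\beta^\star_{j_\star(x)},\qquad D_2(x)=\alpha^0_{l_0(x)}-\alpha^\star_{l_\star(x)}.
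\]
Then $f_{\theta^0}-f_\star=\ip\xi{D_1-D_2}$, and $D_1-D_2$ takes values in a set $\mathcal D$ of at most $k^4$ vectors. We show that $D_1$ and $D_2$ are close to a common constant. Call $x$ \emph{regular} if
\begin{enumerate}
\item[(i)] $\|D_1(x)-D_2(x)\|\le s$;
\item[(ii)] $|\ip\xi w|\le\sqrt s$ for every $w\in\mathcal D$ with $\|w\|\le s$;
\item[(iii)] $\ts$ labels $x$ with margin $2\sqrt s$.
\end{enumerate}
If (i) fails, then either $|f_{\theta^0}-f_\star|>s^2$, or $|\ip\xi w|\le s\|w\|$ for some nonzero $w\in\mathcal D$. For a unit vector $w=[w';w_0]$, the variable $\ip\xi w$ is $\mathrm{Normal}(w_0,1-w_0^2)$, so it lies in $[-s,s]$ with probability at most $Cs$. By \eqref{eq:fit}, (i) fails with probability at most $Q^Cs$. Chebyshev's inequality handles (ii), and \eqref{eq:margin} handles (iii). Thus $x$ is regular except with probability $Q^C\sqrt s$.

Let $x,x'$ be independent standard Gaussian vectors. Divide the quarter circle $x\cos t+x'\sin t$ from $x$ to $x'$ into $q=\lceil s^{-1/3}\rceil$ equal steps. Every grid point is standard Gaussian.

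Fix one of the parameters $\ts,\theta^0$. If both of its labels change in one step, then two affine differences, one from each group, both change sign in that step. Their joint density is at most $C/\vartheta$, by admissibility or by the definition of $\vartheta$. Their increments are Gaussian with standard deviation at most $CB/q$. Either both differences start within $q^{-3/4}$ of zero, or one increment exceeds $q^{-3/4}$ in absolute value. Using sixth moments for the second case, the probability is at most $Q^Cq^{-3/2}$. Consequently, except with probability
\[
Q^C(q\sqrt s+q^{-1/2})\le Q^Cs^{1/6},
\]
all grid points are regular and each parameter changes at most one label in each step.

On this event, consider one step. If neither $j_0$ nor $j_\star$ changes, then $D_1$ does not change. If neither $l_0$ nor $l_\star$ changes, then $D_2$ does not change, and $D_1$ moves by at most $2s$ by (i). In the remaining cases, exactly the labels $j_\star,l_0$ change, or exactly the labels $j_0,l_\star$ change.

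Convexity excludes these last two cases. Suppose that $j_\star$ changes from $j$ to $j'$ and $l_0$ changes from $l$ to $l'$. Let $w$ and $w'$ be the values of $D_1-D_2$ before and after the step, and let $\tilde\xi$ correspond to the new point. Then
\[
\ip{\tilde\xi}{w-w'}=\ip{\tilde\xi}{\beta^\star_{j'}-\beta^\star_j}+\ip{\tilde\xi}{\alpha^0_{l'}-\alpha^0_l}.
\]
The first term exceeds $2\sqrt s$ by (iii), and the second is nonnegative. But the left side is at most $2\sqrt s$ by (i) and (ii). The other case is symmetric.

We conclude that, with probability greater than $1-\pmin$, the point $x$ is regular and $\|D_1(x)-D_1(x')\|\le2qs$. By Fubini's theorem, the same holds for some fixed $x'$. The corresponding set of points $x$ meets every true cell. Hence every vector $\ts_v+D_1(x')$ is within $2qs+s\le5s^{2/3}$ of a block of $\theta^0$ in the same group. True blocks in a group are at least one apart, so this correspondence is a bijection. After relabeling, $|\theta^0-\ts|_\pi\le8s^{2/3}\le\rho$, provided that $C_0$ is large enough.\qed

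\subsection{Proofs of Theorem~\ref{thm:exact} and Proposition~\ref{prop:counter}}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) Let $\mathcal X=\{x:\max_v|\ip\xi{\theta^0_v-\ts_v}|>\tau_0/2\}$. By \eqref{eq:mgf}, $\PP(\mathcal X)\le\delta/(2n)\le\chi/4$. Call $x$ \emph{usable} if $x\notin\mathcal X$ and $\theta^0$ labels $x$ with margin $\tau_0$. Usable points are labeled correctly. With probability at least $1-\delta/2$, no sample lies in $\mathcal X$. In that case the equations come exactly from the usable samples, and $\ts$ solves them.

Every $x\notin\mathcal X$ with $|A_{2\tau_0}(x)|=2$ is usable. By \eqref{eq:margin}, the unusable points have probability at most $\chi/2$. The overlap graph restricted to usable points therefore has minimum cut $\chi'\ge\chi/2$.

Form a multigraph on $V$ with one edge for each usable sample. We follow the sampling argument of \citet{Kar99}, who shows that at most $k^{2a}$ cuts of a weighted graph on $k$ vertices have weight at most $a$ times the minimum, for each integer $a\ge1$. By Chernoff's bound, the probability that some cut receives fewer than $n\chi'/2$ edges is at most
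\[
\sum_{a\ge1}k^{2a+2}e^{-an\chi'/8}\le\delta/2.
\]
Otherwise the multigraph is $2(d+1)$-edge-connected. Every such multigraph contains $d+1$ edge-disjoint spanning trees \citep{NW61,Tut61}.

Condition on which samples are usable and on their labels, and choose such trees. Fix one parameter block at zero. The $p$ samples in the trees then give a $p\times p$ linear system, whose determinant is affine in each $x_i$ separately. As in \citet{Whi88}, this polynomial is nonzero. Indeed, choose $d+1$ affinely independent points $x^{(a)}$, and place all samples of the $a$th tree at $x^{(a)}$. The homogeneous equations then force $\ip{\xi^{(a)}}{u_v}=0$ for all $a$ and $v$, so $u=0$.

Under the conditioning, the $x_i$ are independent, and by Assumption~\ref{as:anti} they give probability zero to every hyperplane. Induction on the number of vector variables shows that a nonzero polynomial that is affine in each $x_i$ is almost surely nonzero. The system therefore has rank $p$, and its kernel consists exactly of the shifts.

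(b) Let $U$ be a minimum cut. By Markov's inequality, with probability at least $1/2$, at most $d$ samples have exactly one label in $U$. Choose $w\ne0$ orthogonal to their vectors $\xi_i$, and add $tw$ to all blocks in $U$. Almost surely there are no ties, so the sample labels do not change for small $t$. None of the fitted responses changes either. The perturbation is not a shift, because $U$ is a nonempty proper subset of $V$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $t,a_1,\dots,a_m,a_1',\dots,a_m'$ be distinct coordinates of $x$. For $0\le s\le1/2$, define
\[
f_s(x)=\Big(|2t+s|+\max_ia_i\Big)-\Big(|t+s|+\max_ia_i'\Big).
\]
Each bracket is a maximum of $2m$ affine functions whose slopes are at least $\sqrt2$ apart. Each cell has probability at least $\Phi(-1/2)/m\ge1/(4m)$. Independence of the coordinates gives $\pi_{jl}\le(\pi_j\wedge\pi_l)/m$, which implies \eqref{eq:old}.

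For $s>0$, the functions $f_s$ and $f_0$ differ at $t=-s/2$, but they agree unless $-s<t<0$. Their responses on $n$ samples therefore coincide with probability at least $1-ns$. Taking $s$ small completes the proof.
\end{proof}

\end{document}
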